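# The Rank-Two Formula for Unit-wise Fisher Information Breaks Down at Quadratic Width

Claude

*Autonomous unpublished manuscript*

## Abstract

Unit-wise natural gradient learning preconditions each neuron by its own Fisher information matrix. For Gaussian signals, this matrix is a multiple of the second-moment matrix of the signal plus a matrix of rank two, so it can be inverted explicitly. Amari, Karakida and Oizumi proposed using this formula in the hidden layers of wide random networks. We determine how far that is possible. Consider a plain or residual random network of any fixed depth, with input dimension $d$ and width $n\gg d\log d$. We prove that the damped relative spectral error of the formula has order $\min(1,\sqrt n/d)$, up to a factor $\sqrt{\log n}$. Widening the network therefore makes the formula worse, and it fails at $n\asymp d^2$ even after exact whitening. No formula of the same kind repairs the failure: at $n\asymp d^{k+1}$, the smallest rank of an accurate correction has order $d^k$. For ReLU, every correction of bounded rank leaves a condition number that grows exponentially in $k$.

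## 1 Introduction

The natural gradient method (Amari, 1998) needs the inverse of the Fisher information matrix. The unit-wise method (Ollivier, 2015) keeps one diagonal block per neuron, but each block still has about $n^2$ entries in a network of width $n$. Amari, Karakida and Oizumi (2018), cited below as AKO, removed this remaining cost. They showed that a unit with standard Gaussian input has a block equal to a multiple of the identity plus a matrix of rank two. For hidden units, they suggested a linear adjustment of the signal. For residual networks, they argued that the random linear sublayers already make the signal Gaussian enough.

A linear adjustment corrects two moments, but the signal of a hidden layer remains a function of only $d$ input variables. The present paper asks how wide the layer can be before the Fisher information of a unit detects this.

We prove that the transition is at quadratic width. The formula is asymptotically correct when $n\log n=o(d^2)$. Its error is bounded away from zero when $n\ge d^2$. The lower bound applies to every approximation of the form "a multiple of the second-moment matrix plus a low-rank matrix", even if both parts are chosen with full knowledge of the weights. At $n\asymp d^{k+1}$ we determine the order of the necessary rank. For ReLU we also show that no such approximation of bounded rank is accurate to within a constant factor at all polynomial widths. All results hold for the residual networks of AKO and use no mean field assumption.

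Several lines of work are close to ours. Karakida and Osawa (2020) analyzed the unit-wise method with exact blocks on a fixed finite sample. Dong et al. (2025) estimated the off-diagonal blocks in shallow networks. Kronecker factorization (Martens and Grosse, 2015) replaces the block of a unit by a multiple of the second-moment matrix, which is the rank-zero case of our problem. Lugherini and Hosseini (2026) decomposed its error and measured the terms experimentally.

The Gaussian formula also underlies the Newton–Stein method of Erdogdu (2015), whose guarantees contain the distance from Gaussianity as a separate term. Hall and Li (1993), Leeb (2013) and Steinberger and Leeb (2018) showed that conditional moments given a typical projection are nearly Gaussian. The second-moment theorems in this line require a Lebesgue density, which a layer with $n>d$ does not have. We know of no earlier result that locates the failure of the formula in a network or bounds the rank needed to repair it.

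The lower bounds build on the fact that about $d^k$ random features express polynomials of degree $k$ (Ghorbani et al., 2021). We identify pairs of such polynomials that are uncorrelated, but become correlated under the weight that defines the Fisher information. There are too many of these pairs for a low-rank matrix to absorb.

## 2 Random deep networks

Let $x\sim N(0,I_d)$ and $n\ge d$. We feed the network with $x^0=\sqrt{n/d}\,Ux$, where $U$ is a fixed $n\times d$ matrix with orthonormal columns. The plain and residual networks are, respectively,

$$x^l=\varphi(W^lx^{l-1}+b^l),\qquad x^l=V^l\varphi(W^lx^{l-1}+b^l)+\alpha x^{l-1}.$$

The entries of $W^l$, $V^l$ and $b^l$ are independent centered Gaussians with variances $\sigma_w^2/n$, $\sigma_v^2/n$ and $\sigma_b^2$. The constants $\sigma_w,\sigma_v,\sigma_b>0$ and $\alpha\in[0,1]$ are fixed. In the plain case, this is the usual network with $d$ inputs.

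We assume that $\varphi$ is 1-Lipschitz and that

$$g=(\varphi')^2\in[0,1]$$

is not almost everywhere constant. ReLU, leaky ReLU, tanh and the logistic function all qualify. We fix a depth $L\ge1$ and let $d\to\infty$, with $n=n(d)$.

We write $E_x$ for the average over the input with the weights fixed, and $\|f\|_2=(E_x|f|^2)^{1/2}$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The symbols $O_p$ and $o_p$ refer to the weights and biases, and $A\gtrsim_p B$ means $B/A=O_p(1)$. Constants $c,C>0$ do not depend on $n$ or $d$. The letter $\zeta$ denotes a standard Gaussian scalar. We often use the Gaussian Poincaré inequality $\operatorname{Var}f\le E|\nabla f|^2$.

To treat both architectures together, put $s=x/\sqrt d$, $\hat s=x/|x|$ and $X_0=Us$. Either network is a chain $X_0,X_1,\dots,X_m$, ending in $X:=X_m=x^L/\sqrt n$, with steps of two types:

$$\text{(N)}\quad X_{t+1}=n^{-1/2}\varphi(\sigma_w\Omega_tX_t+b_t),\qquad
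\text{(L)}\quad X_{t+1}=n^{-1/2}\sigma_v\Omega_tX_t+\alpha X_{t-1}.$$

The $\Omega_t$ are independent standard Gaussian matrices. The plain network uses only (N), and the residual network alternates (N) and (L).

Let $\mathcal A_t$ be the event that $\|\Omega_i\|\le3\sqrt n$ and $|b_i|\le2\sigma_b\sqrt n$ at all steps $i<t$. The event $\mathcal A=\mathcal A_m$ has probability tending to one. On $\mathcal A_t$,

$$X_0,\dots,X_t\ \text{ are $C$-Lipschitz in $s$ and have norm at most } C(1+|s|).\tag{1}$$

Chebyshev's inequality, applied step by step, gives $|X_t|\to\nu_t>0$ in probability over the input and the weights. Here $\nu_0=1$. For an (N) step, $\nu_{t+1}^2=E\varphi(\sigma_w\nu_t\zeta+b)^2$ with $b\sim N(0,\sigma_b^2)$. For an (L) step, $\nu_{t+1}^2=\sigma_v^2\nu_t^2+\alpha^2\nu_{t-1}^2$.

## 3 Fisher information of a unit

Consider a unit of layer $L+1$. It receives $h=x^L$ and computes $u=w\cdot h+b$, with fresh weights $w\sim N(0,\sigma_w^2I/n)$ and bias $b\sim N(0,\sigma_b^2)$. Following Section 5 of AKO, its Fisher information is

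$$G=E_x\big[g(u)\,h^*h^{*T}\big],\qquad h^*=(1,h).$$

For an output unit, this is exactly the diagonal block of the full Fisher matrix. For a hidden unit, it is the matrix to which AKO reduce the block.

Let $\mu$ and $\Sigma$ be the mean and covariance of $h$, and put

$$\xi=\frac{h-\mu}{\sqrt{\operatorname{tr}\Sigma}},\qquad \omega=\frac{\sqrt n\,w}{\sigma_w},\qquad \tau^2=\frac{\sigma_w^2\operatorname{tr}\Sigma}{n},\qquad\beta=b+w\cdot\mu.$$

Then $u=\beta+\tau\,\omega\cdot\xi$, where $\omega\sim N(0,I_n)$. Let $He_i$ be the probabilists' Hermite polynomials and $c_i=E[g(\beta+\tau\zeta)He_i(\zeta)]$. The rank-two formula, adjusted for $\mu$ and $\Sigma$, is

$$\hat G=c_0M+c_1(\mu^*z^{*T}+z^*\mu^{*T})+c_2z^*z^{*T},\tag{2}$$

where

$$M=E_x[h^*h^{*T}],\qquad\mu^*=E_xh^*,\qquad z^*=\tau^{-1}E_x[(u-\beta)h^*].$$

For $\mu=0$ and $\Sigma=I$, this is the formula of AKO with $|w|$ replaced by its limit $\sigma_w$. In their notation, $c_0=A_{00}$, $c_1=A_{0n}$ and $c_2=A_{nn}-A_{00}$.

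A matrix that is to be inverted must be accurate in every direction, relative to the size of that direction. Fix a damping $\lambda>0$, put $J=\operatorname{diag}(0,I_n)$, and define, for symmetric $\Delta$,

$$\|\Delta\|_\lambda=\sup_{v\ne0}\frac{|v^T\Delta v|}{v^T(M+\lambda J)v}.$$

The error of the formula, and the best error of any formula of rank $r$, are

$$\delta=\|G-\hat G\|_\lambda,\qquad
\delta_r=\inf\big\{\|G-aM-R\|_\lambda:\ a\in\mathbb R,\ R=R^T,\ \operatorname{rank}R\le r\big\}.$$

Clearly $\delta_2\le\delta$. Also $\delta_r\le1/2$, because $0\preceq G\preceq M$. Decreasing $\lambda$ increases both errors, so our lower bounds also hold without damping.

We work in whitened coordinates. Put

$$Y=\big(1,(\Sigma+\lambda I)^{-1/2}(h-\mu)\big),\qquad T=E_x[g(u)YY^T],\qquad P=E_x[YY^T].$$

The linear map $h^*\mapsto Y$ takes $G$, $M$ and $\lambda J$ by congruence to $T$, $P$ and $I-P$. It takes $\|\cdot\|_\lambda$ to the operator norm, and $0\preceq T\preceq P\preceq I$.

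A *read-out* is a vector-valued or tensor-valued function $f=f_0+BX$, where $f_0$ and $B$ do not depend on $x$. Expressing $X$ through $Y$ gives $f=\mathsf A^TY$. We call $\mathsf A$ the coefficient matrix of $f$. It satisfies

$$\mathsf A^TP\mathsf A=E_x[ff^T],\qquad \mathsf A^T(I-P)\mathsf A=\frac\lambda nBB^T.\tag{3}$$

## 4 Polynomials contained in a wide layer

We write $\langle\cdot,\cdot\rangle$ for the contraction of a tensor with one of equal or lower order, over its last indices. For a standard Gaussian vector $y$, let $\mathbf{He}_j(y)$ be the symmetric Hermite tensor of order $j$. For a unit vector $v$ and a tensor $\mathsf t$ of order $j$, it has the standard properties

$$\begin{gathered}
\langle\mathbf{He}_j(y),v^{\otimes j}\rangle=He_j(v\cdot y),\qquad
E[f(v\cdot y)\mathbf{He}_j(y)]=E[f(\zeta)He_j(\zeta)]\,v^{\otimes j},\\
E\langle\mathsf t,\mathbf{He}_j(y)\rangle^2\le j!\,|\mathsf t|^2,\qquad
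E\langle\mathsf t,\mathbf{He}_j(y)\rangle^4\le C|\mathsf t|^4.
\end{gathered}\tag{4}$$

The next lemma reads the tensor powers of the input from layer $L$. It combines two known devices: undoing a random layer by its transpose (Arora, Liang and Ma, 2015), and weighting random features by Hermite polynomials (see Allen-Zhu, Li and Liang, 2019). We control the noise in each direction separately, because we also need the range $n<d^j$, where the total noise exceeds the signal.

**Read-out Lemma.** For each fixed $j\ge1$, there is a linear map $B_j$, depending only on the first $L$ layers, such that

$$F_j:=B_jX=\theta_j(x)\,\hat s^{\otimes j}+\varepsilon_j(x),$$

where $\theta_j$ is a scalar and the following hold.

- (a) $\|\theta_j-1\|_2=o_p(1)$.
- (b) $\|\langle\varepsilon_j,\hat s^{\otimes i}\rangle\|_2=O_p\big(\sqrt{d^{j-i}/n}\big)$ for $0\le i\le j$.
- (c) $\|B_j\|_F=O_p(d^{j/2})$, and $\|B_1\|\le C$ on $\mathcal A$.
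- (d) The $d\times d$ matrix $F_2$ satisfies $E_x\|F_2\|^2=O_p(\log n)$.

*Proof.* For $\nu>0$, put $q_{j,\nu}(b)=E[\varphi(\sigma_w\nu\zeta+b)He_j(\zeta)]$. This function is continuous and bounded by $C\nu$. It is a nonzero multiple of the $j$-th derivative of a Gaussian smoothing of $\varphi$. If it vanished identically, that smoothing would be a Lipschitz polynomial and hence affine. Then $\varphi$ would be affine, which is excluded. We may therefore define

$$\chi_{j,\nu}=\frac{q_{j,\nu}}{E\,q_{j,\nu}(b)^2},\qquad
\vartheta_{j,\nu}(\nu')=E[\chi_{j,\nu}(b)\,q_{j,\nu'}(b)].$$

The function $\chi_{j,\nu}$ is bounded. The function $\vartheta_{j,\nu}$ is continuous, equals 1 at $\nu$, and satisfies $|\vartheta_{j,\nu}(\nu')|\le C\nu'$.

We first recover $X_1$ from $X$. For $t\ge1$, define

$$D_t=\nu_tn^{-1/2}\Omega_t^T\operatorname{diag}\big(\chi_{1,\nu_t}(b_t)\big)\ \text{ in case (N)},\qquad
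D_t=\sigma_v^{-1}n^{-1/2}\Omega_t^T\ \text{ in case (L)}.$$

Condition on $x$ and the earlier steps. By (4), $D_tX_{t+1}$ has mean $\gamma_tX_t$. In case (N), $\gamma_t=\nu_t\vartheta_{1,\nu_t}(|X_t|)/|X_t|$, taken to be 0 if $X_t=0$. In case (L), $\gamma_t=1$. Thus $\gamma_t$ is bounded and tends to 1 in probability.

Put $N_t=D_tX_{t+1}-\gamma_tX_t$. For a conditionally fixed vector $v$, the variable $v\cdot N_t$ is an average of $n$ independent centered products of two sub-Gaussian variables. Each has sub-exponential norm at most $C|v|(1+|X_t|)$. In case (L) there is also a Gaussian term of standard deviation at most $C|v||X_{t-1}|/\sqrt n$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) and (1), on $\mathcal A_t$ the conditional $L^p$ norm of $v\cdot N_t$ is at most $C\sqrt{p/n}\,|v|(1+|s|)$, for $2\le p\le n$.

Let $D=D_1\cdots D_{m-1}$ and $\gamma=\gamma_1\cdots\gamma_{m-1}$, with the usual convention for empty products. Then

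$$DX=\gamma X_1+N,\qquad N=\sum_{t=1}^{m-1}\Big(\prod_{i>t}\gamma_i\Big)D_1\cdots D_{t-1}N_t.$$

On $\mathcal A_t$ we have $\|D_1\cdots D_{t-1}\|\le C$. Hence, for any vector $v$ determined by $(x,\Omega_0,b_0)$,

$$E\big[1_{\mathcal A}|v\cdot N|^p\,\big|\,x,\Omega_0,b_0\big]^{1/p}\le C\sqrt{p/n}\,|v|(1+|s|).\tag{5}$$

We next read the tensor from $X_1$. The rows $\mathsf w_1,\dots,\mathsf w_n$ of $\Omega_0U$ are independent $N(0,I_d)$ vectors. Define

$$H_jy=n^{-1/2}\sum_{i=1}^n\chi_{j,1}(b_{0i})\,y_i\,\mathbf{He}_j(\mathsf w_i),\qquad B_j=H_jD.$$

For fixed $x$, the tensor $H_jX_1$ is an average of $n$ independent terms with mean $\vartheta_{j,1}(|s|)\hat s^{\otimes j}$. Let $N_0$ be its deviation from this mean, and set

$$\theta_j=\gamma\,\vartheta_{j,1}(|s|),\qquad\varepsilon_j=\gamma N_0+H_jN.$$

We have $|\theta_j|\le C|s|$, and $\theta_j\to1$ in probability. This proves (a).

For a unit tensor $\mathsf t$ depending only on $x$, (4) gives

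$$E[\langle\mathsf t,N_0\rangle^2\mid x]\le C(1+|s|)^2/n,\qquad E[|H_j^T\mathsf t|^2\mid x]\le C.$$

Together with (5), these give $E[1_{\mathcal A}\langle\mathsf t,\varepsilon_j\rangle^2]\le C/n$. Sum over $\mathsf t=\mathsf e\otimes\hat s^{\otimes i}$, where $\mathsf e$ runs through an orthonormal basis of $(\mathbb R^d)^{\otimes(j-i)}$. Markov's inequality then proves (b).

Part (c) holds because $E\|H_j\|_F^2\le Cd^j$, and $\|D\|,\|H_1\|\le C$ on $\mathcal A$.

For (d), note that $\mathbf{He}_2(\mathsf w)=\mathsf w\mathsf w^T-I$. On $\mathcal A$, therefore,

$$\|H_2y\|\le Cn^{-1/2}\big(\|\Omega_0U\|^2+n\big)\max_i|y_i|\le C\sqrt n\max_i|y_i|.$$

Take $y=\gamma X_1+N$. Given $x$, each $1_{\mathcal A}\sqrt n\,y_i$ has $L^p$ norm at most $C\sqrt p\,(1+|s|)$, by (5) and the Lipschitz property of $\varphi$. Taking $p=\log n$ proves (d). ∎

A first consequence is that a fixed share of the variance of $h$ is linear in $x$. Put

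$$\varrho=\|E_x[\xi x^T]\|_F\le1.$$

By (a) and (b), $E_x[s\cdot F_1]=1+o_p(1)$. On the other hand,

$$E_x[s\cdot F_1]=d^{-1/2}\operatorname{tr}\big(B_1E_x[Xx^T]\big)\le\|B_1\|\,\tau\varrho/\sigma_w.$$

With (1) and (c), this shows that the following hold with probability tending to one:

$$c\le\tau\le C,\qquad\varrho\ge c,\qquad|\mu|^2\le Cn,\qquad
\operatorname{Lip}(\xi)^2\le\frac Cd,\qquad\operatorname{Lip}(Y)^2\le\frac{Cn}d.\tag{6}$$

The Lipschitz constants here are taken with respect to $x$. From now on we work on the intersection of this event with $\mathcal A$. The Poincaré inequality gives $\operatorname{Cov}\xi\preceq(C/d)I$.

We now isolate the linear part of $u$. Define

$$K=\frac{\sqrt d}{\varrho}E_x[x\xi^T],\qquad\ell_i=K^{\otimes i}\mathbf{He}_i(\omega),\qquad Z(x)=\ell_1\cdot\hat s.$$

Then $\|K\|_F^2=d$. Bessel's inequality gives $\|K\|^2\le d\,\|\operatorname{Cov}\xi\|/\varrho^2\le C$. By (4), any tensor $\mathsf t$ of order at least $i$ that does not depend on $\omega$ satisfies

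$$E_\omega|\langle\mathsf t,\ell_i\rangle|^2\le C|\mathsf t|^2.\tag{7}$$

**Gaussian Pair Lemma.** Let $\zeta,\zeta'$ be jointly Gaussian standard variables with correlation $\varrho$. For every fixed polynomial $p$,

$$E_x[g(u)p(Z)]=E_{\zeta,\zeta'}[g(\beta+\tau\zeta)p(\zeta')]+o_p(1).$$

The same holds with $g$ replaced by 1. Moreover, $|c_1|\gtrsim_p1$.

The proof is in Appendix I. We use the two lemmas to build read-outs that are nearly orthogonal to every low-dimensional subspace.

**Test Lemma.** Fix $k\ge1$ and a polynomial $p$ of degree at most $j$, where $j\ge0$. Suppose that $n/d^{k+j}\to\infty$ and $r=o(d^k)$. There is a read-out $f_p$, with coefficient matrix $\mathsf A_p$, such that

$$\|f_p-p(Z)\hat s^{\otimes k}\|_2=o_p(1),\qquad
\operatorname{tr}\mathsf A_p^T(I-P)\mathsf A_p=o_p(1),\qquad
\sup_\Pi\|\Pi\mathsf A_p\|_F=o_p(1).$$

The supremum is over orthogonal projections of rank at most $r$. For $p=1$, the read-out is $F_k$.

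*Proof.* Write $p=\sum_ip_iHe_i$ and put $f_p=\sum_ip_i\langle F_{k+i},\ell_i\rangle$. By (7) and the Read-out Lemma, replacing each $F_{k+i}$ by $\hat s^{\otimes(k+i)}$ changes $f_p$ by $o_p(1)$ in $\|\cdot\|_2$. By (4),

$$\langle\hat s^{\otimes i},\ell_i\rangle=\sigma^iHe_i(Z/\sigma),\qquad\sigma=|K^T\hat s|.$$

The right side is a polynomial in $Z$ and $\sigma$. The variable $\sigma$ is bounded. It tends to 1 in probability, since $|K^Ts|^2$ has mean 1 and variance $O(1/d)$. This proves the first claim.

By (3), (7) and (c), the second quantity is $O_p(d^{k+j}/n)=o_p(1)$.

For the third claim, $\|\Pi\mathsf A_p\|_F^2$ is at most the sum of the $r$ largest eigenvalues of $\mathsf A_p^T\mathsf A_p$. By (3) and the first two claims, it suffices to bound $\|p(Z)\Pi'\hat s^{\otimes k}\|_2$ uniformly over rank-$r$ orthogonal projections $\Pi'$ of $(\mathbb R^d)^{\otimes k}$.

The tensor $\mathbf{He}_k(x)$ is the orthogonal projection of $x^{\otimes k}$ on the $k$-th Gaussian chaos, and both have mean square $(1+o(1))d^k$. Hence $\|\hat s^{\otimes k}-d^{-k/2}\mathbf{He}_k(x)\|_2\to0$, and (4) gives

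$$\|\Pi'\hat s^{\otimes k}\|_2\le\sqrt{k!\,r/d^k}+o(1)=o(1).$$

Since $|\Pi'\hat s^{\otimes k}|\le1$, the Cauchy–Schwarz inequality gives

$$\|p(Z)\Pi'\hat s^{\otimes k}\|_2^2\le\|p(Z)^2\|_2\,\|\Pi'\hat s^{\otimes k}\|_2=o_p(1).\qquad∎$$

## 5 Breakdown of low-rank formulas

The functions $\hat s^{\otimes k}$ and $Z\hat s^{\otimes k}$ are orthogonal in $L^2$. Under the weight $g(u)$, their inner product is close to $\varrho c_1\ne0$. A multiple of $M$ misses this correlation, and a low-rank matrix can supply it for only a few components. This leads to the main result.

**Theorem 1.** The following hold for both plain and residual networks.

1. If $n/(d\log d)\to\infty$, $n=O(d^2)$ and $r=o(n/d)$, then
$$\delta_r\gtrsim_p\sqrt n/d.$$
2. If $k\ge1$ is fixed, $d^{k+1}=O(n)$ and $r=o(d^k)$, then
$$\delta_r\gtrsim_p1.$$

In particular, the error of formula (2) satisfies $\delta\gtrsim_p\min(1,\sqrt n/d)$ whenever $n/(d\log d)\to\infty$.

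*Proof.* In whitened coordinates, take any $a$ and any symmetric $R$ of rank at most $r$, and put $\epsilon=\|T-aP-R\|$. Since $\delta_r\le1/2$, we may assume $\epsilon\le1$. Every estimate below is uniform over such pairs $(a,R)$.

Let $\Pi$ project orthogonally onto the range of $R$. For coefficient matrices $\mathsf A,\mathsf A'$ of the same size, splitting $\mathsf A=(I-\Pi)\mathsf A+\Pi\mathsf A$ gives

$$|\operatorname{tr}\mathsf A^T(T-aP)\mathsf A'|\le\big(\epsilon\|\mathsf A\|_F+(1+|a|)\|\Pi\mathsf A\|_F\big)\|\mathsf A'\|_F.\tag{8}$$

In case 1, set $k=1$ and $f=F_1-E_xF_1$. In case 2, set $f=F_k$. In both cases, set $f'=\langle F_{k+1},\ell_1\rangle$. Let $\mathsf A,\mathsf A'$ be the coefficient matrices of $f,f'$.

We first estimate their sizes. In case 1,

$$|E_xF_1|\le\|\theta_1\|_2/\sqrt d+\|\varepsilon_1\|_2=O_p\big(\sqrt{d/n}\big).$$

In both cases, therefore,

$$\|f-\theta_k\hat s^{\otimes k}\|_2=O_p\big(\sqrt{d^k/n}\big)=o_p(1).\tag{9}$$

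Equations (3) and (7), with the Read-out Lemma, give

$$\operatorname{tr}\mathsf A^TP\mathsf A=1+o_p(1),\qquad\|\mathsf A\|_F=1+o_p(1),\qquad
\|\mathsf A'\|_F=O_p\big(1+\sqrt{d^{k+1}/n}\big).\tag{10}$$

We next show that the low-rank part is negligible:

$$\|\Pi\mathsf A\|_F\,(1+\|\mathsf A'\|_F)=o_p(1).\tag{11}$$

In case 2, this follows from (10) and the Test Lemma with $p=1$. In case 1, (3) gives

$$\mathsf A^T\mathsf A=B_1\big(\operatorname{Cov}X+(\lambda/n)I\big)B_1^T\preceq(C/d)I.$$

Thus $\|\Pi\mathsf A\|_F\le C\sqrt{r/d}$, and the left side of (11) is $O_p(\sqrt{rd/n})=o_p(1)$.

Apply (8) with $\mathsf A'$ replaced by $\mathsf A$. Using (10), (11) and $0\preceq T\preceq P$, we obtain $|a|\le2+o_p(1)$.

It remains to evaluate the left side of (8). We have $\langle f,f'\rangle=\ell_1\cdot\eta$, where $\eta=\langle F_{k+1},f\rangle\in\mathbb R^d$. Decompose

$$\eta-\hat s=\langle F_{k+1},f-\theta_k\hat s^{\otimes k}\rangle+\theta_k\langle\varepsilon_{k+1},\hat s^{\otimes k}\rangle+(\theta_k\theta_{k+1}-1)\hat s.$$

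We bound the mean length of each term by Cauchy–Schwarz. The last two have mean length $o_p(1)$, by (a) and (b). For the first term, we use (9). In case 2 we have $\|F_{k+1}\|_2=O_p(1)$, which suffices. In case 1, (d) gives the bound $O_p(\sqrt{d\log n/n})=o_p(1)$. Hence $E_x|\eta-\hat s|=o_p(1)$.

The vector $\eta$ does not depend on $\omega$, so (7) gives $E_x|\ell_1\cdot\eta-Z|=o_p(1)$. Since $E_xZ=0$, the Gaussian Pair Lemma yields

$$\operatorname{tr}\mathsf A^T(T-aP)\mathsf A'=E_x[(g(u)-a)Z]+o_p(1)=\varrho c_1+o_p(1).$$

Substituting in (8) and taking the infimum over $(a,R)$, we obtain

$$\varrho|c_1|-o_p(1)\le\delta_r\cdot O_p\big(1+\sqrt{d^{k+1}/n}\big).$$

Both claims follow because $\varrho|c_1|\gtrsim_p1$. ∎

**Remark.** Residual connections give no protection. A random matrix $V^l$ changes the distribution of individual coordinates. However, its transpose recovers the preceding signal, with noise of variance $O(1/n)$ in each fixed direction, and the proof needs nothing more.

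The next theorem shows that the threshold and the rank in Theorem 1 are of the right order.

**Theorem 2.** For both architectures and all $n\ge d$,

$$\delta=O_p\Big(\frac{\sqrt{n\log n}}{d}\Big).$$

With probability tending to one, we also have, for every $r\ge0$,

$$\delta_r\le C\sqrt{\frac{n}{d(r+1)}}.$$

*Proof.* The first bound is proved in Appendix II. For the second, put $\bar g=E_xg(u)$ and let $A$ be symmetric with $\|A\|_F=1$. Since $\operatorname{Var}_xg(u)\le1/4$, the Poincaré inequality gives

$$\operatorname{tr}A(T-\bar gP)=\operatorname{Cov}_x\big(g(u),Y^TAY\big)\le\operatorname{Lip}(Y)\,\|AY\|_2\le\operatorname{Lip}(Y).$$

By (6), it follows that

$$\|T-\bar gP\|_F^2\le Cn/d.\tag{12}$$

Let $R$ be the spectral part of $T-\bar gP$ belonging to its $r$ eigenvalues of largest modulus. Each remaining eigenvalue has square at most $Cn/(d(r+1))$. ∎

At $n\asymp d^{k+1}$, a correction of rank $o(d^k)$ therefore leaves an error bounded away from zero, whereas rank $Cd^k/\epsilon^2$ achieves error $\epsilon$. In terms of the width, the necessary rank has order $n^{k/(k+1)}$.

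**Remark.** By (12), the mean square of the eigenvalues of $T-\bar gP$ is $O(1/d)$ at every width. An estimate averaged over all whitened directions cannot detect the breakdown.

## 6 Natural gradient of a ReLU unit

When a positive definite matrix $Q$ replaces $G+\lambda J$ in the natural gradient step, its quality is measured by

$$\operatorname{cond}(Q)=\frac{\lambda_{\max}\big(Q^{-1}(G+\lambda J)\big)}{\lambda_{\min}\big(Q^{-1}(G+\lambda J)\big)}.$$

Below the threshold, formula (2) is asymptotically perfect in this sense. To see this, let $\kappa_0>0$ be the least eigenvalue of $E[g(\beta+\tau\zeta)(1,\zeta)(1,\zeta)^T]$. By continuity and (6), $\kappa_0\gtrsim_p1$. The functions $1$ and $\omega\cdot\xi$ are orthogonal, and $\|\omega\cdot\xi\|_2=1+o_p(1)$. Bessel's inequality applied in (2) then gives $\hat G\succeq(\kappa_0-o_p(1))M$. By Theorem 2,

$$\operatorname{cond}(\hat G+\lambda J)=1+o_p(1)\qquad\text{if } n\log n=o(d^2).$$

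Theorem 1 leaves open whether the loss above the threshold stays within a fixed factor. For ReLU it does not.

**Theorem 3.** Let $\varphi$ be ReLU. There is $c>0$, independent of $j$ and $k$, with the following property. Fix $j,k\ge1$ and $\Lambda<\infty$, and suppose that $n/d^{k+j}\to\infty$ and $r=o(d^k)$. With probability at least $1-2e^{-cj}-o(1)$,

$$\operatorname{cond}(Q)\ge c\,e^{cj}$$

for every positive definite matrix

$$Q=a(M+S+R),\qquad a>0,\quad-\Lambda J\preceq S\preceq\Lambda J,\quad R=R^T,\quad\operatorname{rank}R\le r.$$

*Proof.* We may take $a=1$. In whitened coordinates, $G+\lambda J$ becomes $T+I-P$. The matrix $Q$ becomes $\tilde Q=P+\tilde S+\tilde R$, where $\pm\tilde S\preceq(\Lambda/\lambda)(I-P)$.

Let $\Pi$ project orthogonally onto the range of $\tilde R$. For a nonzero polynomial $p$ of degree at most $j$, put $\mathsf A=(I-\Pi)\mathsf A_p$. The Test Lemma and the Gaussian Pair Lemma give, uniformly in $Q$,

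$$\frac{\operatorname{tr}\mathsf A^T(T+I-P)\mathsf A}{\operatorname{tr}\mathsf A^T\tilde Q\mathsf A}
=\frac{E[g(\beta+\tau\zeta)p(\zeta')^2]}{E\,p(\zeta')^2}+o_p(1).\tag{13}$$

The left side lies between the extreme eigenvalues of $Q^{-1}(G+\lambda J)$. We apply (13) to two polynomials.

For ReLU, $g$ is the indicator of $(0,\infty)$. With $p=1$, the quotient on the right is $\Phi(\beta/\tau)$, where $\Phi$ is the standard normal distribution function.

For the second polynomial, put $t=\sqrt j/2$ and consider

$$e(z)=e^{-tz-t^2}=e^{-t^2/2}\sum_{i\ge0}\frac{(-t)^i}{i!}He_i(z),$$

which has mean square 1. Let $p$ be the part of this series with $i\le j$. The Chernoff bound gives

$$E(e-p)^2=\Pr\{\operatorname{Poisson}(j/4)>j\}\le e^{-j/4}(e/4)^j\le e^{-j/2}.$$

In particular, $Ep^2\ge1/3$. Weighting by $e(\zeta')^2$ shifts the mean of $\zeta$ to $-\varrho\sqrt j$. Since $p^2\le2e^2+2(e-p)^2$, the quotient for this $p$ is at most

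$$6\,\Phi(\beta/\tau-\varrho\sqrt j)+6e^{-j/2}.$$

Given the lower layers, $\beta$ is a centered Gaussian of bounded variance. By (6), the event $|\beta|/\tau\le\varrho\sqrt j/4$ has conditional probability at least $1-2e^{-cj}$. For $y\ge0$ we have $ce^{-y^2}\le\Phi(-y)\le e^{-y^2/2}$. On this event, therefore,

$$\lambda_{\max}\ge ce^{-\varrho^2j/16}-o_p(1),\qquad\lambda_{\min}\le12e^{-9\varrho^2j/32}+o_p(1).$$

The constants in (6) do not depend on $j$ or $k$, so the theorem follows. ∎

The damped formula $\hat G+\lambda J$ belongs to this family, with $a=c_0$, $S=(\lambda/c_0)J$ and $r=2$. On the event used in the proof, $1/c_0$ is bounded by a constant depending only on $j$. The family also allows any bounded diagonal correction on the weights.

## 7 Conclusions

The rank-two formula for the Fisher information of a unit holds in deep random networks whose width is somewhat below $d^2$, and fails from $d^2$ onward. At $n\asymp d^{k+1}$, rank two must be replaced by a rank of order $d^k$. For ReLU, keeping the rank bounded costs a condition number exponential in $k$. Neither whitening nor the random linear sublayers of a residual network change these conclusions.

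The results concern Gaussian inputs, fixed depth and random weights, and the upper bounds use positive damping. Two gaps remain. Below the threshold, the bounds on $\delta$ differ by $\sqrt{\log n}$. For $d^{k+1}\ll n\ll d^{k+2}$, we have placed the necessary rank only between the orders $d^k$ and $n/d$.

## Appendix I: Proof of the Gaussian Pair Lemma

Fix lower layers satisfying (6). The effective bias $\beta$ depends on $\omega$, and we first remove this dependence. Given $\omega$, the density of $\beta$ is at most $1/(\sqrt{2\pi}\sigma_b)$. Suppose that an event $\mathcal B(\omega,\beta_0)$ has probability at most $\epsilon$ for every constant $\beta_0$. Then, for every $t>0$,

$$\Pr\mathcal B(\omega,\beta)\le\Pr\{|\beta|>t\}+Ct\epsilon.\tag{14}$$

The variance of $\beta$ is bounded. Hence any $O_p$ or $o_p$ estimate that is uniform in a constant $\beta_0$ also holds at $\beta$.

Fix $\beta_0$ and put $g_0(y)=g(\beta_0+\tau y)$. We use the two-copy argument of Diaconis and Freedman (1984). Let $x,x'$ be independent inputs. Given these inputs, $(\omega\cdot\xi,Z,\omega\cdot\xi',Z')$ is Gaussian. Its covariance is the Gram matrix of $\xi,K^T\hat s,\xi',K^T\hat s'$.

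Both $\xi$ and $K^Ts$ are centered and $C/\sqrt d$-Lipschitz in $x$. The variables $|\xi|^2$, $|K^Ts|^2$ and $\xi\cdot K^Ts$ have means $1$, $1$ and $\varrho$. By the Poincaré inequality, their variances are $O(1/d)$, and inner products between the two copies have mean square $O(1/d)$. Since $|s|\to1$, the Gram matrix approaches, in probability, the covariance of two independent copies of $(\zeta,\zeta')$.

Consider

$$E_\omega\big[g_0(\omega\cdot\xi)\,p(Z)\,g_0(\omega\cdot\xi')\,p(Z')\big].$$

It is bounded, because $|K^T\hat s|\le C$. Near the limiting covariances it is continuous in the covariance, uniformly over all $0\le g_0\le1$. Indeed, integrating out $Z,Z'$ leaves a polynomial times a nondegenerate bivariate Gaussian density, and this product varies continuously in $L^1$. The same argument applies to one copy.

The first two moments of $E_x[g_0(\omega\cdot\xi)p(Z)]$ thus agree, up to $o(1)$, with those of the constant $E[g_0(\zeta)p(\zeta')]$. This is uniform in $\beta_0$, so Chebyshev's inequality and (14) prove the first assertion. The proof also covers $g_0=1$.

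Finally,

$$c_1(\beta,\tau)=\tau\,\partial_\beta E\,g(\beta+\tau\zeta)$$

is jointly continuous and is real analytic in $\beta$. For each $\tau$ it is not identically zero, since $g$ is not almost everywhere constant. If $\tau_i\to\tau>0$ and $\epsilon_i\to0$, the indicator of $|c_1(\beta,\tau_i)|\le\epsilon_i$ therefore tends to zero for almost every $\beta$. Now $\tau$ lies in a compact interval, and $\beta$ has bounded density and bounded variance. Dominated convergence gives $\Pr\{|c_1|\le\epsilon\}\to0$ uniformly as $\epsilon\to0$. ∎

## Appendix II: Accuracy below quadratic width

We prove the first bound of Theorem 2. Fix lower layers satisfying (6). By (14), we may replace $\beta$ by a constant $\beta_0$, and we again write $g_0(y)=g(\beta_0+\tau y)$. Put

$$\mathcal T[f]=E_x[fYY^T],\qquad\Gamma=E_x[Y\xi^T],\qquad z=\Gamma\omega,\qquad\bar y=E_xY.$$

In whitened coordinates, the two matrices to be compared are

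$$T=\mathcal T[g_0(\omega\cdot\xi)],\qquad\hat T=c_0P+c_1(\bar yz^T+z\bar y^T)+c_2zz^T.$$

The first coordinate of $Y$ is 1, so $E_x[fY]$ is a column of $\mathcal T[f]$ and $E_xf$ is a diagonal entry.

**Two parameters.** For any $(n+1)\times n$ matrix $A$, the Poincaré inequality and (6) give

$$\operatorname{Var}_x(Y^TA\xi)\le2\operatorname{Lip}(Y)^2\|A\xi\|_2^2+2\operatorname{Lip}(\xi)^2\|A^TY\|_2^2\le\kappa\|A\|_F^2,\qquad\kappa=\frac{Cn}{d^2}.$$

This is a bilinear form of the second-order correlation condition of Bobkov, Chistyakov and Götze (2020). By duality, and because $P\preceq I$, every scalar function $f$ satisfies

$$\|E_x[fY\xi^T]-E_x[f]\Gamma\|_F^2\le\kappa\|f\|_2^2,\qquad|E_x[f\xi]|^2\le\kappa\|f\|_2^2,\qquad|E_x[fY]|\le\|f\|_2.\tag{15}$$

In particular, $\|\Gamma\|_F\le1$ and $\|\Gamma\|^2\le\kappa$.

The second parameter is

$$\rho=\|\mathcal T[\varpi]\|,\qquad\varpi=\min\big(1,\big||\xi|-1\big|\big).$$

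Gaussian concentration for Lipschitz functions gives $\Pr_x\{\varpi>t\}\le Ce^{-cdt^2}$. Also $\||Y|^2\|_2\le Cn$. Hence $\rho\le t+Cne^{-cdt^2/2}$ for every $t>0$, and so $\rho\le C\sqrt{\log n/d}$.

Put $\mathsf L=\log(2n+2)$. If $\kappa\mathsf L>1$, the theorem follows from $\delta=O_p(1)$. Otherwise, it suffices to prove

$$E\|T-\hat T\|\le C\big(\sqrt{\kappa\mathsf L}+\rho\big).\tag{16}$$

**A matrix martingale inequality.** Let $\omega_t$ be a standard Brownian motion in $\mathbb R^n$, with $\omega_1=\omega$. For bounded adapted symmetric matrices $K_{a,t}$ of size $n+1$, put

$$\mathcal K_t=\sum_a\int_0^tK_{a,v}\,d\omega_v^a,\qquad[\mathcal K]_t=\sum_a\int_0^tK_{a,v}^2\,dv.$$

We use the inequality

$$E\|\mathcal K_1\|\le\sqrt{2\mathsf L\,E\|[\mathcal K]_1\|}.\tag{17}$$

It follows from the trace-exponential method (Tropp, 2011; Bacry, Gaïffas and Muzy, 2018), which we recall. The second derivative of $\operatorname{tr}e^A$ in a symmetric direction $H$ is at most $\operatorname{tr}(e^AH^2)$. By Itô's formula, $\operatorname{tr}\exp(\pm\theta\mathcal K_t-\theta^2[\mathcal K]_t/2)$ is therefore a supermartingale. Thus

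$$E\exp\big(\theta\|\mathcal K_1\|-\theta^2\|[\mathcal K]_1\|/2\big)\le2n+2.$$

Jensen's inequality and optimization over $\theta>0$ give (17).

**Martingale representation.** Let $\iota$ be the indicator of $1/2\le|\xi|\le2$, and define

$$V_t=\iota\,E_\zeta\,g_0\big(\omega_t\cdot\xi+\sqrt{1-t}\,|\xi|\zeta\big).$$

Since $1-\iota\le2\varpi$, we have $\|T-\mathcal T[V_1]\|\le2\rho$. In estimating $\mathcal T[V_1]-\hat T$, we may assume that $g_0$ is smooth with bounded derivatives. Our constants use only $0\le g_0\le1$, so mollification and dominated convergence give the general case.

Let $V'_t,V''_t,V'''_t$ be the derivatives of $V_t$ in the variable $\omega_t\cdot\xi$. For fixed $x$,

$$dV=V'\,\xi\cdot d\omega_t,\qquad dV'=V''\,\xi\cdot d\omega_t,\qquad dV''=V'''\,\xi\cdot d\omega_t.$$

The Itô isometry and the lower bound $|\xi|\ge1/2$ give

$$\int_0^1E\|V'_t\|_2^2\,dt\le1,\quad
\int_0^tE\|V''_v\|_2^2\,dv\le4E\|V'_t\|_2^2,\quad
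\int_0^tE\|V'''_v\|_2^2\,dv\le4E\|V''_t\|_2^2.\tag{18}$$

For an adapted process $\psi_t(x)$ with $|\psi_t|\le|V'_t|$, put $y_t=E_x[\psi_tY]$. We split

$$\sum_a\int_0^1\mathcal T[\psi_t\xi_a]\,d\omega_t^a=\mathcal K^\psi+\mathcal R^\psi,\qquad
\mathcal R^\psi=\int_0^1\big(\Gamma\,d\omega_t\,y_t^T+y_t\,d\omega_t^T\,\Gamma^T\big).$$

The term $\mathcal K^\psi$ will be small, and $\mathcal R^\psi$ will produce the rank-two part of the formula.

**The small term.** Let $K_{a,t}$ be the integrands of $\mathcal K^\psi$. For a unit vector $v$, the matrix with columns $K_{a,t}v$ is

$$E_x[\psi_t(v\cdot Y)Y\xi^T]-E_x[\psi_t(v\cdot Y)]\,\Gamma-y_t(\Gamma^Tv)^T.$$

By (15), its squared Frobenius norm is at most $2\kappa\,v^T\mathcal T[\psi_t^2]v+2\kappa E_x\psi_t^2$. Put

$$q=\Big\|\int_0^1\mathcal T[(V'_t)^2]\,dt\Big\|.$$

The quadratic variation of $\mathcal K^\psi$ then has norm at most $4\kappa q$. By (17), and by the Itô isometry with (18),

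$$E\|\mathcal K^\psi\|\le\sqrt{8\kappa\mathsf L\,Eq},\qquad E\|\mathcal R^\psi\|\le2.\tag{19}$$

To bound $q$ independently of the smoothness of $g_0$, apply Itô's formula to $V^2$:

$$\frac14\int_0^1(V'_t)^2\,dt\le V_1^2-V_0^2-2\int_0^1V_tV'_t\,\xi\cdot d\omega_t.$$

Apply the positive map $\mathcal T$, and use (19) with $\psi=VV'$ and $\kappa\mathsf L\le1$. We obtain $Eq\le20+8\sqrt{8Eq}$. Since $Eq$ is finite, it is bounded by an absolute constant. Therefore

$$\mathcal T[V_1]=\mathcal T[V_0]+\mathcal R^{V'}+\mathcal K^{V'},\qquad E\|\mathcal K^{V'}\|\le C\sqrt{\kappa\mathsf L}.\tag{20}$$

**The rank-two term.** Take $\psi=V'$ and put $\bar c=E_xV''_0$. Then $y_t=y_0+\bar c\,\Gamma\omega_t+e_t$, where

$$e_t=\int_0^t\big(E_x[V''_vY\xi^T]-E_x[V''_v]\Gamma\big)\,d\omega_v+\int_0^t(E_xV''_v-\bar c)\,\Gamma\,d\omega_v.$$

We have $d(E_xV''_v)=E_x[V'''_v\xi]\cdot d\omega_v$. Equations (15) and (18) thus give $E(E_xV''_v-\bar c)^2\le4\kappa E\|V''_v\|_2^2$. Using them again,

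$$E|e_t|^2\le10\kappa\int_0^tE\|V''_v\|_2^2\,dv\le40\kappa E\|V'_t\|_2^2.$$

Hence $\int_0^1E|e_t|^2dt\le40\kappa$. Since $\int_0^1(d\omega_t\,\omega_t^T+\omega_t\,d\omega_t^T)=\omega\omega^T-I$, it follows that

$$E\big\|\mathcal R^{V'}-(y_0z^T+zy_0^T)-\bar c\,(zz^T-\Gamma\Gamma^T)\big\|\le2\sqrt{40\kappa}.\tag{21}$$

Finally, for $i=0,1,2$,

$$V_0^{(i)}=\iota\,|\xi|^{-i}E[g_0(|\xi|\zeta)He_i(\zeta)].$$

Differentiating the Gaussian density in $|\xi|\in[1/2,2]$ shows that $|V_0^{(i)}-c_i|\le C\varpi$. Outside this interval, the same bound holds because $\varpi\ge1/2$. Consequently,

$$\|\mathcal T[V_0]-c_0P\|+|y_0-c_1\bar y|+|\bar c-c_2|\le C\rho.$$

Combine this with (20) and (21), using $E|z|^2\le1$, $|\bar c|\le C$ and $\|\Gamma\Gamma^T\|\le\kappa$. We obtain (16), which completes the proof of Theorem 2. ∎
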